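\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\T}{\intercal}
\newcommand{\alphahat}{\hat{\alpha}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calO}{\mathcal{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem Statement}

\title{A Short Proof of Exact Support Recovery in One-shot Federated Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In federated learning, a server has to draw conclusions from data it never sees. Barik and Honorio showed that such a server can find the support of a sparse linear model with a single majority vote over thresholded correlations. We prove both of their theorems, for independent and for correlated predictors, by one short median-of-means argument. It consists of a variance bound, Chebyshev's inequality and a union bound. We keep their algorithm and their whole range of thresholds, and our bound on the failure probability is smaller than theirs. For correlated predictors and support size $s$, the argument also reduces the number of samples per client from $\calO(s^2\log s)$ to $\calO(s^2)$.
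\end{abstract}

\section{Introduction}

Phones and sensors often hold a little data each and can afford little computation or communication. Federated learning asks what a large group of such clients can learn together. One basic task is to identify the $s$ relevant predictors, out of $d$, in a linear model that all the clients share.

Barik and Honorio \cite{barik2020} solved this task with a single round of voting. A client votes for a predictor when its empirical correlation with the response is large, and the server follows the majority. They proved that, for a suitable threshold, $\calO(\log d)$ clients suffice. Each client needs $\calO(s)$ samples if the predictors are independent and $\calO(s^2\log s)$ samples in general. This paper gives a simpler proof of these results.

\paragraph{Related work.}
The proof in \cite{barik2020} expands each empirical correlation into a square term, cross terms and a noise term. It bounds these separately with sub-exponential tail inequalities and a covariance estimate from \cite{ravikumar2011}, and then applies McDiarmid's inequality to the votes. There are four cases (support or non-support, independent or correlated), which take thirteen lemmas, several of them parallel. A journal version \cite{barik2024} also considers correlated Gaussian predictors. We have not examined its proofs, and our comparisons and numbering refer to \cite{barik2020}. We know of no other proof of the two theorems. Voting has also been analyzed for clients that run penalized regression \cite{chen2014}, the debiased lasso \cite{fonseca2023} or orthogonal matching pursuit \cite{amiraz2024}.

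The technique we use is classical. Proving a constant success probability by Chebyshev's inequality and amplifying it by a majority is the median-of-means argument \cite{nemirovsky1983,jerrum1986,alon1999}. It underlies the recovery of large coordinates by CountSketch \cite{charikar2004}. Closest to our use of it, Ndaoud and Tsybakov \cite[Section 6]{ndaoud2020} threshold a median of means to recover the support in centralized regression, with a different selector and independent design entries.

\paragraph{Our Contribution.}
We observe that the conditions of \cite{barik2020} leave enough room to run this classical argument on the product of response and predictor, without expanding it. This has three benefits:
\begin{itemize}
\item \textbf{One estimate:} The same variance bound covers all four cases.
\item \textbf{Elementary tools:} No exponential concentration inequality is needed, at the clients or at the server. The proof uses no result from the papers cited above.
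\item \textbf{Stronger conclusions:} The failure bound is smaller. For correlated predictors, more thresholds are allowed and a factor $\log s$ disappears from the sample size.
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

We first recall the model of \cite{barik2020} and the question to be answered.

\subsection{Notation and Problem Setup}

Write $[r]=\{1,\dots,r\}$. The unknown vector $w^*\in\real^d$ has support $S^*$ of size $s\ge1$, and $S^*_c=[d]\setminus S^*$. Deleting the $j$-th entry of $w^*$ gives the vector $w^*_{-j}$. A zero mean random variable $Z$ is \emph{sub-Gaussian with variance proxy $\tau^2$} if $\E\exp(uZ)\le\exp(u^2\tau^2/2)$ for all $u\in\real$. We write $\|Z\|_{L^4}=(\E Z^4)^{1/4}$. Logarithms are natural.

There are $g$ independent clients. Client $i$ holds $n_i$ independent copies $(X_i^t,y_i^t)$, $t\in[n_i]$, of a pair $(X_i,y_i)\in\real^d\times\real$ satisfying
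\[
y_i=X_i^\T w^*+e_i .
\]
The entries $X_{ij}$ of $X_i$ are sub-Gaussian with variance proxy $\rho_i^2$, and the noise $e_i$ is sub-Gaussian with variance proxy $\eta_i^2$, where $\rho_i,\eta_i>0$. The distributions may depend on $i$. The noise is taken to be independent of the predictors in \cite[proof of Lemma 9]{barik2020}; we only need $\E(e_iX_{ij})=0$. Let $n=\min_i n_i$, let $\Sigma^i$ be the covariance matrix of $X_i$, and put
\[
\mu_{ij}=\E(y_iX_{ij})=\sum_{k\in S^*}\Sigma^i_{jk}w^*_k .
\]

\subsection{Problem Statement}

\begin{problem}[Exact Support Recovery]
Each client may send one message of $d$ bits. How many clients, and how many samples per client, allow the server to output $S^*$ with probability at least $1-\varepsilon$, for a given $0<\varepsilon<1$?
\end{problem}

\section{The Method of Barik and Honorio}
\label{sec:method}

\subsection{Client Level Computations}

Fix a threshold $\lambda>0$. For every $j\in[d]$, client $i$ computes a correlation and a vote,
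\[
\alphahat_{ij}=\frac1{n_i}\sum_{t=1}^{n_i}y_i^tX_{ij}^t ,
\qquad
R_{ij}=\mathbf 1\{|\alphahat_{ij}|>\lambda\},
\]
and sends its votes to the server. In \cite{barik2020}, the vote records whether a rescaled soft thresholding of $\alphahat_{ij}$ at level $\lambda$ is non-zero, which is the same event.

\subsection{Information Aggregation}

The server outputs
\[
S=\Big\{j\in[d] : \sum_{i=1}^g R_{ij}\ge \frac g2\Big\}.
\]
We call the vote $R_{ij}$ \emph{wrong} if it differs from $\mathbf 1\{j\in S^*\}$.

\section{Main Results and Analysis}

The two theorems below contain Theorems 1 and 2 of \cite{barik2020}, with the constants and the probability of success made explicit. We give the argument for independent predictors and then reuse it for correlated ones.

\subsection{Mutually Independent Predictors}

Here the entries of each $X_i$ are independent random variables. This is more than zero covariance, and it is the property used in \cite[proof of Lemma 8]{barik2020}.

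\begin{theorem}[Mutually Independent Predictors]
\label{thm:indep}
In the setup of Section \ref{sec:prelim}, let the predictors be mutually independent. Let $\delta>0$ and $n\ge1/\delta^2$. Suppose that for all $i\in[g]$ and $j\in S^*$,
\begin{equation}
\label{eq:window}
8\delta\rho_i^2\|w^*\|_2+8\delta\rho_i\eta_i
<\lambda<
|w^*_j|\Sigma^i_{jj}-8\delta\rho_i^2\big(|w^*_j|+\|w^*_{-j}\|_2\big)-8\delta\rho_i\eta_i .
\end{equation}
Then the output of Section \ref{sec:method} satisfies
\begin{equation}
\label{eq:main}
\prob(S\ne S^*)\le d\Big(\frac{3}{4n\delta^2}\Big)^{g/2}.
\end{equation}
In particular, $S=S^*$ with probability at least $1-\varepsilon$ whenever $g\ge7\log(d/\varepsilon)$.
\end{theorem}

Substituting $\delta=K/\sqrt s$ gives Corollary 1 of \cite{barik2020}.

\begin{corollary}
\label{cor:indep}
If the predictors are mutually independent and \eqref{eq:window} holds with $\delta=K/\sqrt s$ for a constant $K>0$, then $\calO(\log d)$ clients with $\lceil s/K^2\rceil$ samples each recover $S^*$ with high probability.
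\end{corollary}

\subsubsection{Proof of Theorem \ref{thm:indep}}

\begin{proof}
We need one standard fact, whose two-line proof is in Appendix \ref{app:moment}.

\begin{lemma}
\label{lem:moment}
If $Z$ is sub-Gaussian with variance proxy $\tau^2$, where $\tau>0$, then $\|Z\|_{L^4}\le12^{1/4}\tau$.
\end{lemma}

\paragraph{For the hypotheses.}
Put $\tau_i=\rho_i\|w^*\|_2+\eta_i$. Moment generating functions of independent variables multiply, so $X_i^\T w^*$ has variance proxy $\rho_i^2\|w^*\|_2^2$. Lemma \ref{lem:moment} and the triangle inequality in $L^4$ give
\begin{equation}
\label{eq:moment}
\|y_i\|_{L^4}\le12^{1/4}\tau_i .
\end{equation}
Since $\mu_{ij}=w_j^*\Sigma^i_{jj}$ and $\|w^*\|_2\le|w_j^*|+\|w^*_{-j}\|_2$, condition \eqref{eq:window} gives
\begin{equation}
\label{eq:margin}
|\mu_{ij}|>\lambda+8\delta\rho_i\tau_i\quad(j\in S^*),
\qquad
|\mu_{ij}|<\lambda-8\delta\rho_i\tau_i\quad(j\in S^*_c).
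\end{equation}

\paragraph{For a single vote.}
By \eqref{eq:margin}, the vote $R_{ij}$ can be wrong only if $\alphahat_{ij}$ is more than $8\delta\rho_i\tau_i$ away from its mean $\mu_{ij}$. The variance of $\alphahat_{ij}$ is at most $\E(y_i^2X_{ij}^2)/n$. We apply Chebyshev's inequality, then the Cauchy--Schwarz inequality, then \eqref{eq:moment} and Lemma \ref{lem:moment}:
\begin{equation}
\label{eq:vote}
\prob(R_{ij}\text{ is wrong})
\le\frac{\E(y_i^2X_{ij}^2)}{64\,n\delta^2\rho_i^2\tau_i^2}
\le\frac{\|y_i\|_{L^4}^2\|X_{ij}\|_{L^4}^2}{64\,n\delta^2\rho_i^2\tau_i^2}
\le\frac{3}{16\,n\delta^2}=:p<1 .
\end{equation}

\paragraph{For the majority.}
If $S\ne S^*$, then there are an index $j$ and a set $I$ of at least $g/2$ clients who all vote wrongly on $j$. There are at most $d\,2^g$ pairs $(j,I)$. The clients are independent, so each pair has this property with probability at most $p^{g/2}$. Hence
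\[
\prob(S\ne S^*)\le d\,2^gp^{g/2}=d\,(4p)^{g/2},
\]
which is \eqref{eq:main}. The last claim follows from $4p\le\frac34$ and $\frac12\log\frac43>\frac17$.
\end{proof}

\subsection{Correlated Predictors}

We now allow arbitrary dependence among the entries of $X_i$.

\begin{theorem}[Correlated Predictors]
\label{thm:corr}
In the setup of Section \ref{sec:prelim}, let $\delta>0$ and $n\ge1/\delta^2$. Suppose that for every $i\in[g]$ there is a number $M_i\ge\rho_i^2$ such that
\begin{equation}
\label{eq:windowcorr}
\begin{aligned}
\lambda&>|\mu_{ij}|+8\delta M_i\|w^*\|_1+8\delta\rho_i\eta_i &&\text{for all } j\in S^*_c,\\
\lambda&<|\mu_{ij}|-8\delta\rho_i^2|w_j^*|-8\delta M_i\|w^*_{-j}\|_1-8\delta\rho_i\eta_i &&\text{for all } j\in S^* .
\end{aligned}
\end{equation}
Then \eqref{eq:main} holds. In particular, $S=S^*$ with probability at least $1-\varepsilon$ whenever $g\ge7\log(d/\varepsilon)$.
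\end{theorem}

The condition on $\lambda$ in Theorem 2 of \cite{barik2020} is exactly \eqref{eq:windowcorr} with
\[
M_i=\sqrt2\,\Big(1+4\max_k\frac{\rho_i^2}{\Sigma^i_{kk}}\Big)\max_k\Sigma^i_{kk}\ \ge\ 4\sqrt2\,\rho_i^2 ,
\]
so it is covered. The choice $M_i=\rho_i^2$ allows a wider range of $\lambda$. That theorem also asks for order $\delta^{-2}\log s$ samples per client, whereas $\delta^{-2}$ suffice here. Substituting $\delta=K/s$ therefore improves the $\calO(s^2\log s)$ of \cite[Corollary 2]{barik2020}.

\begin{corollary}
\label{cor:corr}
If \eqref{eq:windowcorr} holds with $\delta=K/s$ for a constant $K>0$, then $\calO(\log d)$ clients with $\lceil s^2/K^2\rceil$ samples each recover $S^*$ with high probability.
\end{corollary}

\subsubsection{Proof of Theorem \ref{thm:corr}}

\begin{proof}
This time put $\tau_i=\rho_i\|w^*\|_1+\eta_i$. Lemma \ref{lem:moment} and the triangle inequality in $L^4$, applied to $y_i=\sum_kw_k^*X_{ik}+e_i$, give \eqref{eq:moment}. Since $M_i\ge\rho_i^2$, condition \eqref{eq:windowcorr} gives \eqref{eq:margin}. The last two steps of the previous proof derive the conclusion from \eqref{eq:moment} and \eqref{eq:margin}, and they use neither the value of $\tau_i$ nor independence of the predictors.
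\end{proof}

\subsection{Comparison of Constants}

The statements in \cite{barik2020} leave the constants and the failure probability implicit, so we compare with what their proofs give. Those proofs take $n_i\delta^2>\log12$ for independent predictors and $n_i\delta^2>\log(8s+4)\ge\log12$ for correlated ones. With $R_j=\frac1g\sum_iR_{ij}\in[0,1]$, they bound the failure probability by
\[
\sum_{j=1}^d2\exp\Big(-2g\big(\E R_j-\tfrac12\big)^2\Big),
\]
which is never below $2de^{-g/2}$. For $n\delta^2\ge\log12$ we have $3/(4n\delta^2)<0.31<e^{-1}$, so the right side of \eqref{eq:main} is below $de^{-g/2}$. Our bound is thus the smaller one at all of these sample sizes.

\section{Discussion on Robustness}

The same count handles faulty clients. Suppose that a fixed set of at most $\beta g$ clients sends arbitrary bits, where $0<\beta<\frac12$, and put $\theta=\frac12-\beta$. An error at index $j$ now requires at least $m=\lceil\theta g\rceil$ wrong votes from the other clients. Assume the hypotheses of either theorem and $n\ge1/(\theta\delta^2)$. Then $p\le3\theta/16$ in \eqref{eq:vote}, and
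\[
\prob(S\ne S^*)\le d\binom gm p^m\le d\Big(\frac{egp}{m}\Big)^m\le d\Big(\frac{3e}{16}\Big)^m\le d\Big(\frac34\Big)^{\theta g}.
\]
For fixed $\beta$, the orders in Corollaries \ref{cor:indep} and \ref{cor:corr} are unchanged. As $\beta\to\frac12$, the sample size in the robustness discussion of \cite[Section 5]{barik2020} grows only logarithmically in $1/\theta$, which is better than ours. That refinement is not part of their two theorems, and we do not reprove it.

\section{Concluding Remarks}

A majority vote only needs each client to be right with a fixed probability above one half, and a variance bound is enough for that. The factor $\log s$ in \cite{barik2020} comes from a union bound over the cross terms, so it does not arise when the response is kept whole. Dependence among the predictors affects the proof only through the means $\mu_{ij}$ and the moment bound \eqref{eq:moment}. For any class of designs, a better bound on $\|y_i\|_{L^4}$ therefore gives a better recovery guarantee with no further work.

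\appendix

\section{Proof of Lemma \ref{lem:moment}}
\label{app:moment}

\begin{proof}
By scaling, assume $\tau=1$. The power series of $\cosh$ gives $(2Z)^4/4!\le\cosh(2Z)$, and sub-Gaussianity at $u=\pm2$ gives $\E\cosh(2Z)\le e^2$. Hence $\E Z^4\le\frac32e^2<12$.
\end{proof}

\end{document}
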